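\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mh}{\widehat{M}}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\loss}{loss}

\title{Sharp horizon dependence for learning stationary POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of episodes needed to learn a partially observable Markov decision process grows with the horizon $H$, when the dynamics are the same at every step and nothing is assumed about observability or mixing. With $S$ hidden states, the exponent of $H$ is $4S/3$, up to an additive absolute constant. The upper bound is polynomial in the number of observations. The lower bound needs only six actions and logarithmically many observations.
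\end{abstract}

\section{Introduction}

In episodic reinforcement learning, an agent acts for $H$ steps, the environment restarts, and after some number of episodes the agent must return a nearly optimal policy. If the state is visible, polynomially many episodes suffice. In a partially observable Markov decision process (POMDP) the state is hidden, and a good policy may depend on the whole history. With $A$ actions, the general upper bound grows like $A^H$ \citep{kearns}, and combination locks show that this can be necessary \citep{krishnamurthy,jin}. Those locks use fresh states, or fresh dynamics, at every step. They leave open the case of a system with $S$ states and fixed dynamics which runs for $H\gg S$ steps.

Most positive results avoid the locks by assuming that observations reveal the state distribution in a well-conditioned way \citep{jin,liu,golowich}. Less is known without such an assumption. \citet{kwon} remove the exponential dependence on $H$ for latent MDPs, where the hidden variable is frozen during an episode. The closest work to ours is that of \citet{sekhari}, on choosing among memoryless policies in a fully observed process of rank $d$. They note that expected rewards follow a stable autoregression, and obtain an upper bound of order $H^{4d}$ and a lower bound of order $H^{\Omega(d)}$. An autoregression describes the powers of one matrix, whereas a history-dependent policy multiplies many different matrices. We know of no earlier determination of the exponent of $H$ for POMDPs.

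We show that the exponent is $4S/3+O(1)$. The reason is roughly as follows. Order the directions in belief space by how hard they are to excite through exploration. Because the dynamics are stable and do not change, a policy which knows the model gains at most a factor $H$ over exploration in passing from one level of this order to the next. Sample sizes scale with the square of the total gain, so this count points to $H^{2S}$. However, the full factor $H$ requires one of the two levels to have dimension at least two. Between two one-dimensional levels, suitable exploration holds the gain to $\sqrt H$. The worst case alternates levels of dimension one and two, and gains $H^2$ for every three states.

Section~\ref{sec:prelim} sets out the model and two facts about matrix products. Section~\ref{sec:results} states the bounds and proves the upper one. Section~\ref{sec:lock} builds the lock which attains it, and \S\ref{sec:discussion} lists what remains open.

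\section{Preliminaries}
\label{sec:prelim}

We first write a POMDP as a family of matrices, and then record how products of such matrices grow.

\subsection{Stationary POMDPs}

\begin{definition}[Sample complexity]
A \emph{model} $\theta$ consists of an initial distribution $b$ on $S$ states and a kernel $P(s',o\mid s,a)$, used at every step, with $A$ actions and $O$ observations. An episode has $H$ steps. Its reward is a known function of the actions and observations, with values in $[0,1]$. We write $N(S,A,O,H,\eps)$ for the least number of episodes with which some algorithm, for every model and reward, returns an $\eps$-optimal history-dependent policy with probability at least $3/4$.
\end{definition}

A \emph{letter} is a pair $x=(a,o)$, with matrix $M_x(s',s)=P(s',o\mid s,a)$. For a word $u=x_1\cdots x_n$ put $M_u=M_{x_n}\cdots M_{x_1}$ and $v_u=M_ub$. The belief is $b_u=v_u/\one^\top v_u$, or $0$ if $v_u=0$. We give policies one extra action, the \emph{pause}, which has a single observation and the identity matrix. The learner simulates it by doing nothing. A \emph{tick} is a step or a pause, and a policy which halts early is padded with pauses. Sums over actions and letters exclude the pause.

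The \emph{outcome} $u$ of a policy $\pi$ records its letters and its random coins, possibly including auxiliary coins which do not affect the actions. Let $\pi(u)$ be the probability of the coins and actions given the observations, so that $u$ has probability $\pi(u)\one^\top v_u$. Write $|\cdot|$ for the Euclidean or Frobenius norm, and
\[
\|F\|_\pi=\sum_u\pi(u)|F(u)|,\qquad
\|F\|_{(n)}=\sup\{\|F\|_\pi:\pi\text{ takes $n$ ticks}\}.
\]
We drop $\pi$ when it is clear. The norm of a product of functions of consecutive pieces of a word is at most the product of the corresponding suprema. Since $\sum_oM_{a,o}$ is stochastic, $\|M\|_{(n)}\le S$ for every $n$, in every orthonormal basis.

\subsection{Products of stable matrices}

The next two lemmas hold for any families of matrices indexed by letters. They also hold when a ``letter'' is a piece of several ticks.

\begin{lemma}\label{lem:perturb}
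If $\|M\|_{(\ell)}\le Y$, $\|M-U\|_{(1)}\le\delta$ and $2\ell\delta Y\le1$, then $\|U\|_{(\ell)}\le2Y$ and $\|M-U\|_{(\ell)}\le2\ell\delta Y^2$.
\end{lemma}
\begin{proof}
The identity $U_u-M_u=\sum_tU_{u_{>t}}(U_{x_t}-M_{x_t})M_{u_{<t}}$ gives $\|M-U\|_{(\ell)}\le\ell\delta Y\|U\|_{(\ell)}$.
\end{proof}

The second lemma is a version, for policies, of the uniform product bound conjectured by \citet{epperlein} and proved by \citet{colbrook}.

\begin{lemma}\label{lem:growth}
Let $W$ be diagonal with entries $0<w_1\le\dots\le w_S$. If $\|M\|_{(\ell)}\le Y$ and $\|WMW^{-1}\|_{(1)}\le L$, with $Y,L\ge1$, then $\|WMW^{-1}\|_{(\ell)}\le4Y(4\ell LY)^{S-1}$.
\end{lemma}
\begin{proof}
Put $g=4\ell LY$. Form $U_x$ from $M_x$ by deleting each entry $(i,j)$ such that $j\le c<i$ for some $c$ with $w_{c+1}/w_c>g$. Then $\|M-U\|_{(1)}\le L/g$, so $\|U\|_{(\ell)}\le2Y$. Let $D$ be diagonal with consecutive ratios $\max\{1,w_{c+1}/(gw_c)\}$. Products of the $U_x$ are block upper triangular, so conjugation by $D$ does not enlarge them. Also $\|D(M-U)D^{-1}\|_{(1)}\le L/g$. Lemma~\ref{lem:perturb} gives $\|DMD^{-1}\|_{(\ell)}\le4Y$, and $WD^{-1}$ has condition number at most $g^{S-1}$.
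\end{proof}

\subsection{Hellinger distance}

Let $\Hel^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is subadditive over products of probability measures, and for every function $f$,
\begin{equation}\label{eq:hel}
Pf^2\le2Qf^2+2\sup f^2\cdot\Hel^2(P,Q),\qquad
|Pf-Qf|\le\Hel(P,Q)\sqrt{2Pf^2+2Qf^2}.
\end{equation}

\section{Results}
\label{sec:results}

\begin{theorem}\label{thm:upper}
For all $S$ and $A$ there is a constant $C$ such that, for all $O$, $H$ and $\eps\in(0,1)$,
\[
N(S,A,O,H,\eps)\le C\,(O/\eps)^{C}\,H^{4S/3+14}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $S,A\ge6$ and $\eps\le1/160$. If $H$ is large enough in terms of $S$, and $O\ge60S\log H$, then
\[
N(S,A,O,H,\eps)\ge\eps^{-2}H^{4S/3-7}.
\]
This holds even if each observation depends only on the state just entered, and the reward is an average of rewards for single observations.
\end{theorem}

\begin{corollary}
Fix $S,A\ge6$ and $\eps\le1/160$, and let $60S\log H\le O\le H^{o(1)}$. As $H\to\infty$, every limit point of $\log N/\log H$ lies between $4S/3-7$ and $4S/3+14$.
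\end{corollary}

The rest of this section proves Theorem~\ref{thm:upper}.

\subsection{Proof components}

Let $\zeta\in(0,1)$ be a small number, to be chosen last. Let $B$ be the least power of two above $B_0H^\zeta O/\eps$, where $B_0$ is as large as needed in terms of $S$, $A$ and $\zeta$. Constants $C,C_1,C_2$ depend on $S$ and $A$, but \emph{never on $\zeta$}. We write $X\lesssim Y$ for $X\le B^CY$. Thus $\lesssim$ absorbs $O$, $1/\eps$, any number depending only on $(S,A,\zeta)$, and any such power of $\log H$. Put $J=\lceil1/\zeta\rceil+1$, so that $B^J\ge BH$, and
\[
\rho=B^{-C_2}H^{-2S/3-2},\qquad \eta=\rho H^{-2},\qquad k=\lceil S(2C_2+1+(2S+4)/\zeta)\rceil.
\]
The constant $C_2$ is fixed in \S\ref{sec:algorithm}, and no exponent before that point depends on it. The true model is $\theta^*$, and its quantities carry a star.

\subsubsection{Exploration policies}

Let $\mathcal G$ consist of $0$ and the integers $\lfloor(1+1/(2\log H))^i\rfloor\le H$. A \emph{block} plays $\ell\le H$ independent ticks from a distribution $\mu$. Here $\ell$ is a power of two or a difference of elements of $\mathcal G$. Each $\mu(a)$ is zero or a power of two no smaller than $1/(16H)$, and the remaining mass is on the pause. A \emph{schedule} is a concatenation of at most $AJ+2$ blocks.

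Schedules ignore the observations. We also need a policy which repeats a schedule, and abandons each repetition early unless its outcome looks unusual. It uses a \emph{reference model} $\bar\theta$ through $q(u)=\one^\top M^{\bar\theta}_u\one$, the sum of the likelihoods of $u$ from all starting states.

\begin{definition}[Sieve]
A \emph{sieve} is specified by a reset block, a schedule divided into stages $0,\dots,J$, and numbers $n,K,L_a,1/\beta_0,\dots,1/\beta_J$. Each stage consists of whole blocks, and stage $0$ is nonempty. The numbers are powers of two between $1$ and $SH$, except that $L_a$ may be zero. Put $\beta_{J+1}=1$. The sieve runs as follows.
\begin{enumerate}
\item Run a \emph{pilot}: play each action $a$ for $L_a$ steps, and let $\hat e(a,o)$ be the count of $(a,o)$ plus one, divided by $L_a+O$. Extend $\hat e$ to words by multiplication.
\item If more than $n$ ticks have elapsed, halt. Otherwise call the current history an \emph{opening}, and halt with probability $1/(2K)$.
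\item With probability $1/2$, play the reset block.
\item Make an \emph{attempt} by playing the stages in order. Let $u_{<i}$ be the outcome of the stages before $i$, and $\Lambda_i=\max_{j\le i}q(u_{<j})/\hat e(u_{<j})$. After stage $i-1$, check that $\Lambda_i\ge K\beta_i$. At the first failure, return to step 2. If all $J+1$ checks pass, halt.
\end{enumerate}
Its length is $n$ plus the lengths of the pilot, the reset block and the schedule.
\end{definition}

Fix $h\le H$. If $h\ge2k$, an \emph{$h$-segment} is a schedule or sieve of length at most $h/(2k)$, and $k_h=k$. If $h<2k$, an $h$-segment is a single action, and $k_h=h$. There are $\lesssim1$ segments. Let $w_i$ be the history produced by $i$ independent, uniformly chosen segments.

\subsubsection{Exploration covers every policy}

For a model $\theta$, put $G^{(j)}=\rho^2I+\sum_{i\le j}\E_\theta[b_{w_i}b_{w_i}^\top]$. If $h\ge2k$, then
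\[
\det G^{(k)}/\det G^{(0)}\le((k+2)/\rho^2)^S\le B^k,
\]
so some $j<k$ has $G^{(j+1)}\preceq BG^{(j)}$. If $h<2k$, take $j=h$. Write $G=G_h=G^{(j)}$ and $|v|_h=|G^{-1/2}v|$. Write $\Eb$ for the sum of the expectations over $w_0,\dots,w_j$.

\begin{proposition}\label{prop:cover}
Suppose that the following hold.
\begin{itemize}
\item[(P1)] For $i\le k_h$, the laws of $w_i$ under $\theta$ and $\theta^*$ are within Hellinger distance $\eta$.
\item[(P2)] If $h\ge2k$, let $w$ be the first $\ell\le h/2$ ticks of $w_k$, and let $\pi$ be a schedule which is an $h$-segment. Then, with $p^*(u\mid w)=\one^\top M_u^*b^*_w$,
\[
\E_*\sum_u\pi(u)\big(p^*(u\mid w)-16Sq(u)\big)_+\lesssim\eta^2.
\]
\end{itemize}
Then, in the model $\theta$, every $h$-step policy $\pi$ has $\sum_w\pi(w)|v_w|_h\lesssim H^{2S/3}$.
\end{proposition}

If $h<2k$, the sum is at most $A^h\sqrt S\lesssim1$. So assume $h\ge2k$, (P1) and (P2) until the end of \S\ref{sec:combine}. We work in an orthonormal eigenbasis $e_1,\dots,e_S$ of $G$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_S^2$, and put $\Mh_u=G^{-1/2}M_uG^{1/2}$. For a set $F$ of outcomes of a schedule $\pi$, write $q(F)=\sum_{u\in F}\pi(u)q(u)$, and likewise for other weights on words.

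\begin{lemma}\label{lem:closure}
(a) Every segment has $\|\Mh\|\lesssim1$.

(b) Fix a sieve. To each pilot outcome assign a set $F$ of outcomes of its schedule, with $q(F)\le\phi$. Let $\mathcal F$ be the event that the sieve halts in step 4 with its last attempt in $F$. If $\sigma_c^2\ge2\rho^2$, then $\|\one_{\mathcal F}\Mh e_c\|\lesssim\sqrt{K\phi}+1/H$.
\end{lemma}
\begin{proof}
Any vector $v$ can be written
\begin{equation}\label{eq:rep}
v=\Eb_\theta[f(w)b_w]+\rho^2G^{-1}v,\qquad f(w)=b_w^\top G^{-1}v,
\end{equation}
where $\Eb_\theta f^2\le|v|_h^2$, $|f|\le|v|_h/\rho$ and $|\rho^2G^{-1}v|\le\rho|v|_h$. If the segment is played after $w$, with outcome $u$, then
\[
\Eb_\theta|b_{wu}|_h^2\lesssim\operatorname{tr}(G^{-1}G^{(j+1)})\lesssim1.
\]
So for any function $f$ and any event $\mathcal F$ of the segment,
\begin{equation}\label{eq:cs}
\sum_{u\in\mathcal F}\pi(u)\big|M_u\Eb_\theta[fb_w]\big|_h
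\le\Eb_\theta\big[|f|\one_{\mathcal F}|b_{wu}|_h\big]
\lesssim\big(\Eb_\theta f^2\one_{\mathcal F}\big)^{1/2}.
\end{equation}
The last term of \eqref{eq:rep} contributes at most $S|v|_h$, because $|\cdot|_h\le|\cdot|/\rho$. This proves (a).

For (b), take $f=\sigma_c\langle e_c,b_w\rangle/(\sigma_c^2-\rho^2)$. Then $\Eb_\theta[fb_w]=G^{1/2}e_c$, $\Eb_\theta f^2\le2$ and $|f|\le2/\rho$. By (P1) and \eqref{eq:hel},
\[
\Eb_*f^2\lesssim1,\qquad \Eb_\theta f^2\one_{\mathcal F}\lesssim\Eb_*f^2\one_{\mathcal F}+\eta^2/\rho^2.
\]
Given $w$, the sieve makes at most $2K$ attempts on average, and they start at distinct ticks. Applying (P2) at those ticks gives $\Eb_*f^2\one_{\mathcal F}\lesssim K\phi+H\eta^2/\rho^2$. Now use \eqref{eq:cs}.
\end{proof}

For $1\le c<S$, the \emph{cut} $c$ lies between coordinates $c$ and $c+1$. Its \emph{gap} is $g_c=\sigma_c/\sigma_{c+1}$. An entry $(i,j)$ \emph{crosses} $c$ if $j\le c<i$. For an interval $I$ of cuts, let $X_I(n)$ be the $\|\cdot\|_{(n)}$ norm of the submatrix of $M$ whose entries cross every cut in $I$. Lemma~\ref{lem:closure}(a), for single actions, gives
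\begin{equation}\label{eq:onestep}
X_I(1)\lesssim\prod_{c\in I}g_c^{-1}.
\end{equation}

\subsubsection{An isolated cut is crossed slowly}

Put $\bar g_c=\min\{g_{c-1},g_c,g_{c+1},h\}$, omitting gaps which do not exist. When $\bar g_c$ is large, coordinates $c$ and $c+1$ are two one-dimensional levels. The next bound is the source of the exponent $4/3$.

\begin{proposition}\label{prop:root}
There is a $C_1$ such that $X_{\{c\}}(n)\lesssim\sqrt n/g_c$ whenever $n\le B^{-C_1}\bar g_c$.
\end{proposition}

We may take $n\ge4$ to be a power of two, and we write $g=\bar g_c$. All lengths below are $\lesssim n$, and no exponent below depends on $C_1$. So we can choose $C_1$ large enough that every factor $B^Cn/g$ is small, and every schedule and sieve we use is an $h$-segment. Note that $\sigma_c^2\ge g^2\rho^2\ge2\rho^2$.

\paragraph{Reduction to two dimensions.}
Form $M^\circ_x$ from $M_x$ by deleting the entries which cross $c-1$, $c$ or $c+1$. By \eqref{eq:onestep} and Lemma~\ref{lem:perturb},
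\begin{equation}\label{eq:circ}
\|M^\circ\|_{(\ell)}\le2S,\qquad\|M-M^\circ\|_{(\ell)}\lesssim\ell/g\qquad(\ell\lesssim n).
\end{equation}
Let $m_1(x)$ and $m_2(x)$ be the diagonal entries of $M_x$ at $c$ and $c+1$, extended to words by multiplication. They are diagonal entries of $M_u^\circ$, so \eqref{eq:circ} with $\ell=Bn$ gives $\sum_o|m_j(a,o)|\le1+1/n$.

Now multiply each $M_x$, other than the pause, by $\pm(1-2/n)$, with the sign chosen to make $m_1(x)\ge0$. This preserves all the norm bounds so far, and changes $X_{\{c\}}(n)$ by a factor of at most $16$. We then have
\[
\sum_o|m_j(a,o)|=1-\kappa_j(a),\qquad 1/n\le\kappa_j(a)\le1.
\]
The \emph{level-1 process} answers action $a$ by emitting $o$ with probability $m_1(a,o)$ and dying with probability $\kappa_1(a)$.

On the plane spanned by $e_c$ and $e_{c+1}$, define
\[
U_u=\begin{pmatrix}m_1(u)&0\\R(u)&m_2(u)\end{pmatrix},\qquad R(x)=(\Mh_x)_{c+1,c},\qquad U_{uu'}=U_{u'}U_u.
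\]
For real $z$ put $R^z=R+z(m_2-m_1)$. Every $R^z$ obeys the product rule
\begin{equation}\label{eq:rule}
R^z(uu')=m_2(u')R^z(u)+R^z(u')m_1(u).
\end{equation}
Finally, let $|y|_\flat=|y_{\le c+1}|+|y_{>c+1}|/g$.

\begin{lemma}\label{lem:approx}
(a) $g_cX_{\{c\}}(n)\lesssim1+\|R\|_{(n)}$.

(b) A schedule of length $\ell\lesssim n$ has $\|R\|\lesssim1$, and $\big\||\Mh y|_\flat\big\|\lesssim|y|_\flat$ for all $y$. For $y$ in the plane it has $\big\||\Mh y-Uy|_\flat\big\|\lesssim(\ell/g)|y|$.
\end{lemma}
\begin{proof}
Split the coordinates at the cut $c$. Let $P(u)$ and $V(u)$ be the first and second diagonal blocks of $M_u$, and let $T(u)$ be $g_c$ times the block which crosses $c$. If $u=u_1\cdots u_B$, then
\begin{equation}\label{eq:last}
T(u)=\sum_iV(u_B)\cdots V(u_{i+1})\,T(u_i)\,P(u_1\cdots u_{i-1}).
\end{equation}
Consider either all policies, or all subintervals of one schedule. Let $F(\ell)$ and $\Delta(\ell)$ be the suprema of $\|R\|$ and $\|T-Re_{c+1}e_c^\top\|$ over the members with at most $\ell$ ticks. By \eqref{eq:onestep}, $\Delta(1)\lesssim1/g$.

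In \eqref{eq:last}, with pieces of at most $\ell$ ticks, first replace $T(u_i)$ by $R(u_i)e_{c+1}e_c^\top$. Then replace the other factors by those of $M^\circ$. The result is $R(u)e_{c+1}e_c^\top$, since $e_c^\top P^\circ=m_1e_c^\top$ and $V^\circ e_{c+1}=m_2e_{c+1}$. By \eqref{eq:circ} and Lemma~\ref{lem:perturb},
\[
\Delta(B\ell)\le CB\Delta(\ell)+B^C(\ell/g)F(\ell).
\]
At most $J$ iterations give $\Delta(\ell)\lesssim(\ell/g)(1+F(\ell))$, which proves (a).

For a single block, split each subinterval into pieces whose lengths are powers of two. Lemma~\ref{lem:closure}(a) and \eqref{eq:rule} give $F(\ell)\lesssim1+(\ell/g)F(\ell)$, so $F(\ell)\lesssim1$. By \eqref{eq:rule} the same holds for a schedule, and then $\Delta(\ell)\lesssim\ell/g$. The other claims in (b) follow from \eqref{eq:circ}, Lemma~\ref{lem:closure}(a), and the fact that, under any policy,
\begin{equation}\label{eq:back}
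\|\Mh_{ij}\|\le S\sigma_j/\sigma_i\le S/g\qquad\text{if $i\le c'<j$ for some $c'\in\{c-1,c,c+1\}$.}\qedhere
\end{equation}
\end{proof}

\paragraph{What a sieve detects.}
The \emph{cost} of a schedule is the expected sum of $\kappa_1$ over its actions, plus its length divided by $n$. Put
\[
\beta_*=\min_a\frac{\kappa_1(a)}{\kappa_1(a)+\kappa_2(a)}.
\]
If $\beta_*>1/100$, set $z_0=0$. Otherwise let the reset block repeat a minimizing action $L$ times, where $L$ is a power of two with $1\le L(\kappa_1+\kappa_2)\le2$. Its cost is at most $4\beta_*$. Let bars denote sums over its outcomes. Then $\bar m_1-|\bar m_2|\ge1/2$. Put $z_0=\bar R/(\bar m_1-\bar m_2)$, so that $|z_0|\lesssim1$ and $\overline{R^{z_0}}=0$.

\begin{lemma}\label{lem:attempt}
Suppose $\beta_*\le1/100$. Take a schedule whose stage $i$ costs at most $\beta_i$, where each $\beta_i\in[1/n,1]$ is a power of two, $\beta_0\ge\beta_*$, and $\beta_{J+1}=1$. Let $\Gamma_0\supseteq\dots\supseteq\Gamma_{J+1}$ be events, where $\Gamma_0$ is certain and $\Gamma_i$ is a set of outcomes $u_{<i}$. Put $\beta=\sum_i\beta_im_1(\Gamma_i)$. Then
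\[
\|\one_{\Gamma_{J+1}}R^{z_0}\|\lesssim\sqrt\beta.
\]
\end{lemma}
\begin{proof}
We use sieves with this schedule and reset block. Let $L_a$ be the largest power of two in $[1,1/(2A\kappa_1(a))]$, or zero if there is none. The pilot takes at most $n/2$ ticks, and the level-1 process survives it with probability at least $1/2$. The add-one estimate from $L$ samples has expected squared Hellinger error at most $O/(L+1)$. So pilots of total $m_1$-weight at least $1/4$ are \emph{good}, in the sense that $\Hel^2(\hat e(a,\cdot),m_1(a,\cdot))\lesssim\kappa_1(a)$ for all $a$.

For a good pilot, and any nested events $E_i$ of the same form as the $\Gamma_i$,
\begin{equation}\label{eq:compare}
\sum_i\beta_i\hat e(E_i)\lesssim\sum_i\beta_im_1(E_i)\lesssim\sum_i\beta_i\hat e(E_i).
\end{equation}
To see this, let $d_i$ be the squared Hellinger distance between $m_1$ and $\hat e$ restricted to $E_i$. Over stage $i$ alone their squared distance is $\lesssim\beta_i$, by subadditivity with death as an extra symbol. Hence $d_0=0$ and
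\[
d_{i+1}\le2d_i+B^C\beta_i\min\{m_1(E_i),\hat e(E_i)\}.
\]
Each of $m_1(E_i)$ and $\hat e(E_i)$ is at most twice the other plus $2d_i$, and \eqref{eq:compare} follows.

For an outcome $u$ of the schedule, let $K(u)$ be $\min_i\Lambda_i/\beta_i$ rounded down to a power of two. Since $\Lambda_0=S$, we have $1\le K(u)\le S/\beta_0$. Fix such a value $K$, and let $F_K=\Gamma_{J+1}\cap\{K(u)=K\}$. An attempt in $F_K$ passes every check of the sieve with parameter $K$. It also has $\Lambda_i<2K\beta_i$ for some $i$. So for a good pilot,
\[
q(F_K)\le2K\sum_i\beta_i\hat e(\Gamma_i)\lesssim K\beta.
\]
Assign the empty set to the other pilots. Since $\beta\ge1/n$, Lemma~\ref{lem:closure}(b) gives
\begin{equation}\label{eq:sieve}
\|\one_{\mathcal F}\Mh e_c\|\lesssim K\sqrt\beta.
\end{equation}

We next bound the left side from below. Under $\hat e$, the ratio $q/\hat e$ is a martingale with mean $S$, so check $i$ is passed with probability at most $S/(K\beta_i)$. By \eqref{eq:compare}, after a good pilot each pass through steps 2--4 ends the level-1 process, by death or halting, with probability $\lesssim1/K$. It takes $\lesssim n/K$ ticks on average. Hence that process has $\gtrsim K$ openings on average.

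For an opening $w$ write $y=\Mh_we_c$. Every opening gives a halting outcome of weight $\pi(w)/(2K)$. So Lemma~\ref{lem:closure}(a), \eqref{eq:back} and \eqref{eq:circ} give, summing over openings,
\begin{equation}\label{eq:openings}
\sum\pi(w)|y|\lesssim K,\qquad
\sum\pi(w)|y_{<c}|\lesssim K/g,\qquad
\sum\pi(w)|y_c-m_1(w)|\lesssim Kn/g.
\end{equation}
Let $\bar M$ be the sum of $\Mh$ over the outcomes of the reset block. Put
\[
y'=\frac{\bar My-\bar m_2y}{\bar m_1-\bar m_2},\qquad e'=e_c+z_0e_{c+1}.
\]
Lemma~\ref{lem:approx}(b) gives $|y'-y_ce'|_\flat\lesssim(\beta n/g)|y|+|y_{<c}|$. The reset is played with probability $1/2$, so by the triangle inequality the left side of \eqref{eq:sieve} is at least a constant times
\[
\sum_w\pi(w)\|\one_{F_K}(\Mh y')_{c+1}\|,
\]
summed over the openings after good pilots.

Let $Y_K=\|\one_{F_K}(\Mh e')_{c+1}\|$, which depends on the pilot, and $Y=\sum_KY_K$, which does not. Combining the last three displays with the count of openings, and dividing by $K$,
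\[
\sum_{\text{good pilots}}m_1(\text{pilot})\,Y_K\lesssim\sqrt\beta+(n/g)(\beta+Y).
\]
Summing over $K$ gives $Y=\|\one_{\Gamma_{J+1}}(\Mh e')_{c+1}\|\lesssim\sqrt\beta$.

It remains to pass from $\Mh$ to $U$, for which $(Ue')_{c+1}=R^{z_0}+z_0m_1$. Replace $\Mh$ by $U$ one stage at a time, starting with the first. Lemma~\ref{lem:approx}(b) gives
\[
\|\one_{\Gamma_{J+1}}R^{z_0}\|\lesssim\sqrt\beta+\frac ng\sum_{i\le J}\beta_i\Big(m_1(\Gamma_i)+\|\one_{\Gamma_i}R^{z_0}(u_{<i})\|\Big).
\]
Let $\Xi$ be the supremum of $\|\one_{\Gamma_{J+1}}R^{z_0}\|/\sqrt\beta$ over all instances of the lemma. It is finite by Lemma~\ref{lem:approx}(b). For $i\ge1$, empty the stages from $i$ on, and intersect $\Gamma_i$ with an auxiliary coin of probability $\beta_i$. This new instance shows that $\beta_i\|\one_{\Gamma_i}R^{z_0}(u_{<i})\|\lesssim\Xi\sqrt\beta$. Hence $\Xi\lesssim1+(n/g)\Xi$, and so $\Xi\lesssim1$.
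\end{proof}

From now on we write $R$ for $R^{z_0}$. This changes $\|R\|$ by at most $2|z_0|\lesssim1$ under any policy.

\paragraph{Adaptive continuations.}
A \emph{tail} $\tau$ is any policy which ends by accepting or rejecting. Let $\pow(\tau)$ be the $|m_2|$-weight of acceptance. Let $\loss(\tau)$ be the probability that the level-1 process dies or is accepted.

\begin{lemma}\label{lem:tail}
For every block $W$ of length $\lesssim n$, every event $E$ of $W$, and every tail $\tau$,
\[
\|\one_ER\|_W\,\pow(\tau)\lesssim\sqrt{\beta_*+\operatorname{cost}(W)+m_1(E)\loss(\tau)}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:approx}(b), we may assume that $\beta_*$ and $\operatorname{cost}(W)$ are at most $1/100$, and that $\pow(\tau)\ge2/n$. Drop any pauses from $\tau$. Put $t_i=\min\{1/4,B^i/n\}$. For $1\le i\le J$, end stage $i$ of $\tau$ when $\tau$ stops, or when its next action would take its total $\kappa_1$ above $t_i$. The \emph{type} of a path lists how often each action has been played by the end of each stage, rounded up to $\mathcal G$. There are $\lesssim1$ types.

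The paths not rejected by the end of stage $J$ have $|m_2|$-weight at least $\pow(\tau)$. Those with total $\kappa_2$ above $\log n$ have weight at most $1/n$. Choose a type on which the others have weight $\gtrsim\pow(\tau)$.

Let $W'$ be the schedule whose stage $i$ brings the count of each action up to the number in this type. Simulate $\tau$ from $W'$, answering its $j$th use of $a$ with the $j$th observation under $a$. Let $\Gamma_i'$ be the event that the first $i-1$ simulated stages match the type and end without rejection. The weights $m_1$ and $m_2$ do not depend on the order of the letters. On the chosen paths, the unused steps of $W'$ have total $\kappa_2$ at most $1/2$. Therefore
\[
\|\one_{\Gamma'_{J+1}}m_2\|_{W'}\gtrsim\pow(\tau).
\]
On $\Gamma'_i$, either $\tau$ has accepted or its next action takes its total $\kappa_1$ to at least $t_{i-1}$. The expected total $\kappa_1$ of the level-1 process equals its probability of dying. Hence $m_1(\Gamma_i')\le\loss(\tau)/t_{i-1}$. Stage $i$ of $W'$ costs at most $\beta_i=4t_i\le4Bt_{i-1}$.

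Apply Lemma~\ref{lem:attempt} twice, with $\Gamma_i=E\cap\Gamma'_i$ for $i\ge1$. The first time, stage $0$ is $W$. The second time, it is $W$ followed by the reset block, over whose outcomes we sum. Let $u$ and $u'$ be the outcomes of $W$ and $W'$. By \eqref{eq:rule}, both
\[
m_2(u')R(u)+R(u')m_1(u)\qquad\text{and}\qquad\bar m_2\,m_2(u')R(u)+\bar m_1\,R(u')m_1(u)
\]
obey the claimed bound in norm on $\Gamma_{J+1}$. Since $\bar m_1-\bar m_2\ge1/2$, so does $m_2(u')R(u)$.
\end{proof}

\paragraph{Cancellation.}
Lemma~\ref{lem:tail} controls sums in which the letters may cancel. We now recover bounds for single letters. A \emph{profile} is a nonzero vector $N=(N_a)$, with entries in $\{0,1,2,4,\dots\}$, such that $\sum_aN_a(\kappa_1(a)+\kappa_2(a))\le6$. Put $\beta(N)=\beta_*+\sum_aN_a\kappa_1(a)$.

\begin{lemma}\label{lem:window}
For each profile there is a $z=z_N$, with $|z|\lesssim1$, such that for every tail $\tau$ and every letter $x=(a,o)$ with $N_a\ge1$,
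\begin{align}
|z|\pow(\tau)&\lesssim\sqrt n\,\big(\beta(N)+\loss(\tau)\big),\label{eq:w1}\\
|R^z(x)|\pow(\tau)&\lesssim\sqrt n\,\big(\beta(N)/N_a+\min\{1/N_a,m_1(x)\}\loss(\tau)\big).\label{eq:w2}
\end{align}
\end{lemma}
\begin{proof}
Round $\sum_aN_a$ up to a power of two $L$, so that $L\le2n\beta(N)$. Let $\mu(a)=N_a/(16L)$, and let $\|\cdot\|_\ell$ refer to $\ell$ independent ticks from $\mu$. For $\ell\le L$, these ticks cost at most $3\beta(N)$, and $\|m_1\|_\ell,\|m_2\|_\ell\ge5/8$. Put $\nu=\max_{\ell\le L}\|R\|_\ell\lesssim1$. Splitting $\ell$ into powers of two, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:nu}
\nu\pow(\tau)\lesssim\sqrt{\beta(N)+\loss(\tau)}.
\end{equation}
We first find a $z$ with
\begin{equation}\label{eq:z}
|z|\lesssim\nu,\qquad\|R^z\|_1\lesssim\nu/\sqrt L.
\end{equation}
We use Khintchine's inequality in the form $\E|a_0+\sum_{t=1}^j\pm a_t|\ge\sum_{t=1}^j|a_t|/\sqrt{2j}$. By symmetrization, it gives $\E|\xi_1+\dots+\xi_j|\ge\sqrt j\,\E|\xi_1|/6$ for i.i.d.\ real variables.

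Let $\delta=m_2-m_1$. Suppose that $\|\delta\|_\ell<B^{-2}$ and $B\ell\le L$. Expand $R^z$ over $B$ pieces of length $\ell$ by \eqref{eq:rule}. Replacing $m_2$ by $m_1$ changes the norm by at most $\|R^z\|_\ell$, and leaves $\sum_tR^z(u_t)\prod_{s\ne t}m_1(u_s)$. Where all the $m_1(u_s)$ are positive, this is their product times the i.i.d.\ sum $\sum_tR^z(u_t)/m_1(u_t)$. Elsewhere its terms have disjoint supports. It follows that, for every $z$,
\[
\|R^z\|_{B\ell}\ge\sqrt B\,\|R^z\|_\ell/20.
\]
Now let $\ell$ be the first of $1,B,B^2,\dots$ for which $\|\delta\|_\ell\ge B^{-2}$ or $B\ell>L$. Then $\|R^z\|_1\lesssim\|R^z\|_\ell/\sqrt\ell$ for every $z$. If $B\ell>L$, take $z=0$.

Otherwise, divide $L$ ticks into $L/(2\ell)$ pairs of pieces of length $\ell$. Swapping the pieces $u,u'$ of a pair preserves $m_1$, $m_2$ and the weight of the outcome. It changes the value of $R$ on that pair by
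\[
\Omega(u,u')=R(u)\delta(u')-R(u')\delta(u).
\]
Averaging over independent swaps, Khintchine's inequality gives $\|\Omega\|\lesssim\nu\sqrt{\ell/L}$. Sum $\Omega$ over $u'$, with the weights of the block, against the sign of $\delta(u')$. The result is $\|\delta\|_\ell R^z(u)$ for some $z$ with $|z|\le B^2\nu$. Thus $\|R^z\|_\ell\le B^2\|\Omega\|$, and \eqref{eq:z} holds. Since $\beta(N)\ge1/n$, \eqref{eq:nu} and \eqref{eq:z} give \eqref{eq:w1}.

For \eqref{eq:w2}, assume $\pow(\tau)>0$. Put $p_j=L\mu(a)|m_j(x)|$ and
\[
Y=\sqrt{\beta(N)+\min\{1,p_1\}\loss(\tau)}\,\big/\pow(\tau).
\]
Because $L\le2n\beta(N)$, it is enough to show that $\sqrt L\mu(a)|R^z(x)|\lesssim Y$. By \eqref{eq:nu}, $\min\{1,p_1\}\nu\lesssim Y$. Apply \eqref{eq:nu} also to the tail which plays $L$ ticks from $\mu$, rejects unless $x$ occurs, and then runs $\tau$. This gives $\min\{1,p_2\}\nu\lesssim Y$. So if $p_1\ge1/4$ or $p_2\ge1$, the claim follows from \eqref{eq:z}.

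In the remaining case, let $E$ be the event that $x$ occurs in $L$ ticks. Then $m_1(E)\le p_1$, so Lemma~\ref{lem:tail} gives $\|\one_ER^z\|_L\lesssim Y+|z|(p_1+p_2)\lesssim Y$. Split an outcome in $E$ at its first $x$:
\[
R^z(uxu')=m_2(u')R^z(x)m_1(u)+m_2(u')m_2(x)R^z(u)+R^z(u')m_1(x)m_1(u).
\]
The first term has norm at least $L\mu(a)|R^z(x)|/5$. The others have norm $\lesssim(p_1+p_2)\nu\lesssim Y$. Hence $L\mu(a)|R^z(x)|\lesssim Y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
By Lemma~\ref{lem:approx}(a), it suffices to show that $\|R\|_\pi\lesssim\sqrt n$ for a deterministic policy $\pi$ with at most $n$ steps and no pauses. Divide its steps into \emph{epochs}, each ending when its total $\kappa_1+\kappa_2$ reaches $1$. The profile $N(s)$ of step $s$ counts the actions of its epoch up to and including $s$, with nonzero counts rounded up to powers of two. A \emph{run} is a maximal interval of an epoch with constant profile. Each epoch has $\lesssim1$ runs, and their endpoints are stopping times.

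On a run with profile $N$, write $R=R^{z_N}-z_N(m_2-m_1)$. Then \eqref{eq:rule} gives
\[
|R(u)|\le\sum_sm_1(u_{<s})\,|R^{z_{N(s)}}(x_s)|\,|m_2(u_{>s})|
+\sum_{\text{runs}}|z_N|\sum_{s}m_1(u_{\le s})\,|m_2(u_{>s})|,
\]
where the last sum is over the two boundaries of the run.

For a prefix $w$, let the tail $\tau_w$ continue $\pi$. It rejects once its own total $\kappa_2$ exceeds $2\log n$. Otherwise it accepts once its own total $\kappa_1$ exceeds $1$, or $\pi$ halts. The continuations of $w$ have $|m_2|$-weight at most $\pow(\tau_w)+n^{-2}$, and the terms $n^{-2}$ contribute $\lesssim1$ to $\|R\|_\pi$. Apply \eqref{eq:w2} with $w=u_{\le s}$ to the first sum, and \eqref{eq:w1} to the second. A run plays $a$ at most $N_a$ times. Taking expectations under the level-1 process, we obtain
\[
\frac{\|R\|_\pi}{\sqrt n}\lesssim1+\E\sum_{\text{runs begun}}\beta(N)
+\E\sum_{\text{run boundaries }w}\loss(\tau_w)
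+\E\sum_s\frac{\loss(\tau_{u_{\le s}})}{\max\{1,N_{a_s}(s)\,m_1(x_s)\}}.
\]

The expected total $\kappa_1$ is at most $1$. For each run, $\sum_aN_a\kappa_1(a)$ is at most twice the total $\kappa_1$ of its epoch up to and including its first step. Each complete epoch has total $\kappa_1$ at least $\beta_*$. So the first expectation is $\lesssim1$.

Next, $\loss(\tau_w)$ is at most twice the conditional probability that the process dies, or $\pi$ halts, while $\tau_w$ is running. This can happen only for prefixes $w$ in the last $O(\log n)$ epochs, and so in the last $\lesssim1$ runs. Hence the second expectation is $\lesssim1$.

For the third, it remains to bound the number of occurrences of a letter $x=(a,o)$ in a run, divided by $\max\{1,N_am_1(x)\}$. That number is dominated by a binomial variable with mean $N_am_1(x)$. By Chernoff's bound, the maximum of the ratio over the at most $n$ runs has expectation $O(\log n)$. There are $\lesssim1$ letters, so the third expectation is $\lesssim1$ as well.
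\end{proof}

\subsubsection{Combining the cuts}
\label{sec:combine}

The next lemma uses the idea behind Lyons' extension theorem for rough paths \citep{lyons}: bounds of order $\sqrt n$ on single sums, at every scale, control iterated sums. Put
\[
\lambda_c(n)=\min\big\{1,\ \max\{\sqrt n,\,n/\sqrt{\bar g_c}\}/g_c\big\}.
\]

\begin{lemma}\label{lem:chain}
For every interval $I$ and every power $n\le Bh$ of $B$, $X_I(n)\lesssim\prod_{c\in I}\lambda_c(n)$.
\end{lemma}
\begin{proof}
Divide a word into $\ell$ pieces of $n$ ticks. From the matrix of each piece, delete the entries which cross every cut in $I$, and call the result $M'$. If $2\ell SX_I(n)\le1$, Lemma~\ref{lem:perturb} shows that products of the $M'$ have norm at most $2S$, and that
\begin{equation}\label{eq:chain}
X_I(\ell n)\le2S^2\ell X_I(n)+X',
\end{equation}
where $X'$ is the analogue of $X_I$ for products of $\ell$ matrices $M'$. Otherwise \eqref{eq:chain} holds with $X'=0$, since $X_I\le S$.

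For a single cut, $X'=0$. So \eqref{eq:chain}, \eqref{eq:onestep} and Proposition~\ref{prop:root} prove the lemma in that case.

We continue by induction on $|I|$, taking $\ell=B$. Let $W$ be diagonal, with consecutive ratios $1/\lambda_c(n)$ for $c\in I$ and $1$ elsewhere. An entry of $M'$ crosses only a proper subinterval of $I$, so $WM'W^{-1}$ has norm $\lesssim1$. Lemma~\ref{lem:growth} then gives $X'\lesssim\prod_I\lambda_c(n)$.

Let $Y(n)=X_I(n)/\prod_I\lambda_c(n)$, so that $Y(1)\lesssim1$ by \eqref{eq:onestep}. If at most one cut in $I$ has $\lambda_c(Bn)<1$, then $Y(Bn)\lesssim1$ by the case of a single cut. Otherwise two of the factors grow by at least $\sqrt B$ from $n$ to $Bn$, and \eqref{eq:chain} gives $Y(Bn)\le2S^2Y(n)+B^C$. There are at most $J$ such steps, so $Y\lesssim1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Define $y_c\in[0,1]$ by $h^{y_c}=g_c\lambda_c(h)=\min\{g_c,h/\sqrt{\bar g_c}\}$. The entries of $\Mh$ on and above the diagonal have norm at most $S$, and $|b|_h\le1$. So Lemma~\ref{lem:chain} gives
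\[
\sum_w\pi(w)|v_w|_h\le\|\Mh\|_{(h)}\lesssim h^{\sum_cy_c}.
\]
By the definition of $\bar g_c$,
\[
y_c+\tfrac12\min\{y_{c-1},y_c,y_{c+1}\}\le1.
\]
Thus if $y_c=2/3+t$ with $t>0$, some neighboring cut has $y\le2/3-2t$. Charge the excess $t$ to that neighbor. A cut is charged at most twice, each time for at most half its deficit. Hence $\sum_cy_c\le2(S-1)/3$.
\end{proof}

\subsubsection{From coverage to learning}
\label{sec:algorithm}

We use optimistic maximum likelihood \citep{liu}, and count rounds by a volume argument in the manner of \citet{jiang}. Suppose first that $\theta^*$ lies in a finite class $\Theta$ with $\log|\Theta|\le B^2$.

A \emph{probe} of depth $h$ is a policy for $H-h$ steps, together with a payoff in $[0,1]$ determined by those steps. In a given model, let $\alpha\in[0,1]^S$ list its expected payoffs from each starting state. A policy $\pi$ and a history $w$ of $h$ steps define a probe, with vector $\alpha_w$: continue $\pi$ as though $w$ had occurred, and pay the reward of the completed episode.

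Round $t=1,\dots,T$ of the algorithm has three parts.
\begin{enumerate}
\item Among the models whose log-likelihood is within $2\log(8|\Theta|)$ of the maximum, choose the model $\theta_t$ and policy $\pi_t$ of largest value.
\item Compute each $G_h$ for the model $\theta_t$ with reference $\theta_{t-1}$, where $\theta_0=\theta_1$. For $1\le h\le H$, let $\mathcal D_{t,h}$ be the law of the probe of $\pi_t$ at a history $wx$ of $h$ steps, drawn with probability proportional to $\pi_t(wx)\omega(wx)$. Here $\omega(wx)=|v_w|_{h-1}+|v_{wx}|_h$.
\item With reference $\theta_t$, run each experiment below $\lceil4\eta^{-2}\log(8|\Theta|)\rceil$ times.
\begin{enumerate}
\item For all $h$, $i\le k_h$ and $t'\le t$, play $i$ random $h$-segments. Follow them by a probe from $\mathcal D_{t',h}$, if $h\ge1$. In a separate experiment for each action $a$, follow them by $a$ and a probe from $\mathcal D_{t',h+1}$, if $h<H$.
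\item For all $h$, $\ell$ and $\pi$ as in (P2), play the first $\ell$ ticks of $k$ random $h$-segments, and then $\pi$.
\end{enumerate}
\end{enumerate}
Every experiment fits in an episode, and unused steps are discarded. At the end, the algorithm estimates the value of each $\pi_t$ to within $\eps/8$ by running it, and returns the best.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal L$ be the log-likelihood, and let $d(\theta)$ be the sum over past episodes of the squared Hellinger distance between $\theta$ and $\theta^*$. Then $\exp\{(\mathcal L(\theta)-\mathcal L(\theta^*)+d(\theta))/2\}$ is a supermartingale. By Ville's inequality and a union bound, with probability $7/8$ it stays below $8|\Theta|$ for all $\theta$. On this event $\theta^*$ is always eligible in part 1, and $\theta_t$ is within Hellinger distance $\eta$ of $\theta^*$ on every earlier experiment.

\emph{Most rounds satisfy (P2).} Fix $h$ and $\ell$ as in (P2), a state $s$, and a power of two $\vartheta\in[\eta^2,1]$. Let $\gamma_t$ be the true probability, with the segments of round $t$, that $b_w^*(s)\ge\vartheta$. Call round $t$ \emph{novel} if $\gamma_t>\eta^2+2\max_{t'<t}\gamma_{t'}$ for some such choice. There are $\lesssim H^2$ novel rounds.

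Let $q$ come from $\theta_t$. For a given schedule, let $p_s^*$ be the true likelihood from state $s$. Put $E=\{u:\vartheta p^*_s(u)>8q(u)\}$ and $\xi=\vartheta p^*_s(E)$. In an earlier round $t'$, consider the event that $b^*_w(s)\ge\vartheta$ and the schedule then lands in $E$. Its true probability is at least $\gamma_{t'}\xi$. By \eqref{eq:hel}, its probability under $\theta_t$ is at most $(2\gamma_{t'}+2\eta^2)\xi/8$. A second use of \eqref{eq:hel} gives $\gamma_{t'}\xi\le5\eta^2$. So $\gamma_t\xi\le11\eta^2$ if round $t$ is not novel.

When $\vartheta\le b_w^*(s)<2\vartheta$, the measure $b_w^*(s)p^*_s$ is at most $16q$ outside $E$, and has mass at most $2\xi$ on $E$. States with $b^*_w(s)<2\eta^2$ carry mass at most $2S\eta^2$. Summing over $s$ and $\vartheta$ proves (P2) for the reference $\theta_t$.

\emph{Choosing a round.} Let $Q_{t,h}=\rho^2I+\sum_{t'<t}\E_{\mathcal D_{t',h}}[\alpha^*\alpha^{*\top}]$. Consider the condition
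\begin{equation}\label{eq:leverage}
\E_{\mathcal D_{t,h}}[\alpha^{*\top}Q_{t,h}^{-1}\alpha^*]\le1\qquad\text{for all }h.
\end{equation}
Whenever it fails, some $\det Q_{t,h}$ doubles, so it fails in at most $HS\log_2(1+T/\rho^2)$ rounds. We can therefore take $T\lesssim H^2$ and find $t\ge2$ such that \eqref{eq:leverage} holds and round $t-1$ is not novel. Write $\theta=\theta_t$ and $\pi=\pi_t$. Proposition~\ref{prop:cover} applies with reference $\theta_{t-1}$, so $\sum_{wx}\pi(wx)\omega(wx)\lesssim H^{2S/3}$ at every depth.

\emph{The policy of this round is nearly optimal.} With $f$ as in \eqref{eq:rep}, define the linear map $\Psi_hv=\Eb_*[f(w)b_w^*]$. By \eqref{eq:hel}, $\Eb_*f^2\lesssim|v|_h^2$, so $|\Psi_hv|\lesssim|v|_h$. Let $t'<t$. Apply \eqref{eq:hel} to $f$ times the payoff in the experiments (a) of round $t-1$, with the indicator of $x$ as a further factor in the second case below. Together with \eqref{eq:rep}, this shows that both
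\[
\langle\alpha^*,\Psi_hv\rangle-\langle\alpha,v\rangle
\qquad\text{and}\qquad
\langle\alpha^*,M_x^*\Psi_hv\rangle-\langle\alpha,M_xv\rangle
\]
are $\lesssim\rho|v|_h$ in root mean square, over $\mathcal D_{t',h}$ and $\mathcal D_{t',h+1}$ respectively. For $wx$ of $h$ steps, put
\[
\Delta_{wx}=M^*_x\Psi_{h-1}v_w-\Psi_hv_{wx}.
\]
Since $M_xv_w=v_{wx}$, the terms in $\alpha$ cancel, and $|Q_{t,h}^{1/2}\Delta_{wx}|\lesssim\sqrt T\rho\,\omega(wx)$.

Let $Z_h=\sum_w\pi(w)\langle\alpha^*_w,\Psi_hv_w\rangle$, summed over histories of $h$ steps. By Cauchy--Schwarz and \eqref{eq:leverage},
\[
|Z_{h-1}-Z_h|=\Big|\sum_{wx}\pi(wx)\langle\alpha^*_{wx},\Delta_{wx}\rangle\Big|\lesssim\sqrt T\rho H^{2S/3}.
\]
Since $\Psi_0b=b^*|b|^2/(|b|^2+\rho^2)$, the number $Z_0$ is within $S\rho^2$ of the true value of $\pi$. Since $|\one^\top\Psi_Hv-\one^\top v|\lesssim\rho|v|_H$, the number $Z_H$ is within $B^C\rho H^{2S/3}$ of the value of $\pi$ in $\theta$. That value is at least the true optimum. So $\pi$ is suboptimal by $\lesssim\rho H^{2S/3+2}=B^{-C_2}$, and we fix $C_2$ to make this at most $\eps/2$.

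\emph{Counting episodes.} There are $\lesssim T(HT+H^2)\lesssim H^5$ experiments, each run $\lesssim\eta^{-2}$ times. The final evaluation needs $\lesssim T$ episodes to succeed with probability $15/16$. The total is at most $N_0=B^CH^{4S/3+13}$.

For the class of all models, let $\Theta$ be a net in which $b$ and each $P(\cdot,\cdot\mid s,a)$ are approximated to within $1/(16(H+1)N_0)$ in total variation. Then $\log|\Theta|\le B^2$. Replacing the true model by its neighbor in $\Theta$ changes the law of the whole interaction by at most $1/16$, and each value by at most $\eps/16$. Finally, choose $\zeta\le1/C$, so that $B^C\le(2B_0O/\eps)^CH$.
\end{proof}

\section{Application to combination locks}
\label{sec:lock}

The count in the proof of Proposition~\ref{prop:cover} is tight for the pattern $y=(1,0,1,1,0,1,\dots)$. We realize this pattern with a lock that alternates single states and pairs of states. The use of slow transitions guarded by a secret function of the observations is due to \citet{sekhari}. We add phases, which let one guarded level protect two slow transitions.

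\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $r=\lfloor S/3\rfloor-1$, $\ell_0=\lceil20r\log H\rceil$, $p=16r\log(4r)/H$ and $\Delta=160\eps$. The lock has positions $0,\dots,2r$ and starts at $0$. An even position is one state. An odd position $i$ is two states $(i,\sigma)$, where the bit $\sigma$ is drawn afresh whenever the process enters or stays at $i$. There are also an absorbing dead state and an absorbing goal, making $3r+3\le S$ states.

The key is a function $f:\{1,\dots,4\ell_0\}\to\{0,1\}$. The state $(i,\sigma)$ emits $(j,f(j)\oplus\sigma)$ with $j$ uniform. The goal emits $\star$. Every other state emits a uniform pair $(j,z)$. The reward is the fraction of observations equal to $\star$. An action consists of a phase $\varphi\in\mathbb Z_3$ and a guess in $\{0,1\}$. Surplus actions are duplicates, and surplus states and observations are unused.

At each step, the process first jumps to the goal with probability $1/(2H)$. If it does not, it moves as follows.
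\begin{itemize}
\item From position $2r$, it takes a \emph{bonus} jump to the goal with probability $\Delta/H$, and otherwise stays.
\item From position $i<2r$, it goes to the dead state if $\varphi\equiv i+1$, or if $i$ is odd and the guess differs from $\sigma$. Otherwise it advances with probability $p$ if $\varphi\equiv i$, and stays in all remaining cases.
\end{itemize}
In the \emph{null} model, $\Delta=0$. There the observations before the goal are independent and uniform, whatever the key and the actions, and all policies have the same value $V_0$.

A policy which knows $f$ can always guess $\sigma$. Let it play phase $i$ for $\lfloor H/(8r)\rfloor$ steps, for $i=0,\dots,2r-1$ in turn. It reaches position $2r$ by time $H/4$ with probability at least $1/2$, given that no ordinary jump to the goal occurs in the episode. That condition has probability at least $1/2$. A bonus jump then occurs by time $H/2$ with probability at least $\Delta/10$. Coupling with the null model, the value is at least $V_0+\Delta/80=V_0+2\eps$.

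Now run any learner in the null model with a uniform key. Call a guess \emph{correct} if it equals $z\oplus f(j)$ for the preceding observation $(j,z)$. Let $\ell$ be the longest run of correct guesses in an episode. The transcript is independent of $f$, so a given $\ell_0$ consecutive guesses are all correct with probability at most $\E2^{-D}\le(3/4)^{\ell_0}$, where $D$ counts their distinct indices $j$. Hence $\mathbb P(\ell\ge\ell_0)\le H^{-4r}$.

Let $\xi_t$ be the conditional probability of being at position $2r$ at time $t$, given the transcript and the key. Suppose that the process is at an even position $i<2r$, and let $t^*$ be the next step with $\varphi\equiv i+1$. To reach $i+2$, it must enter $i+1$ before $t^*$ and stay there until $t^*$. So it must enter during the $\ell$ steps before $t^*$, which has probability at most $\ell p$. It must then advance within $\ell$ steps, which again has probability at most $\ell p$. Therefore $\xi_t\le(\ell p)^{2r}$, and
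\[
\E\xi_t^2\le\Xi:=(\ell_0p)^{4r}+H^{-4r}.
\]

The same bound applies to the policy which the learner returns. Its value in the lock with key $f$ is at least $V_0$, and exceeds it by at most $\Delta\sqrt\Xi$ on average. So a learner trained in the null model is $\eps$-optimal for a random key with probability at most $160\sqrt\Xi\le1/4$.

In the lock itself, the conditional probability of position $2r$ is at most $\xi_t(1-\Delta/H)^{-H}\le4\xi_t$. The law of the next observation differs from the null only in the probability of $\star$, which is at least $1/(2H)$ and changes by at most $4\Delta\xi_t/H$. Bound the Kullback--Leibler divergence at each step by the $\chi^2$ divergence. The divergence of the null from the lock over $N$ episodes, averaged over keys, is then at most $64N\Delta^2\Xi$. By Pinsker's inequality, success with probability $3/4$ requires
\[
N\ge\frac1{128\Delta^2\Xi}\ge c_S\,\eps^{-2}\Big(\frac H{\log H}\Big)^{4r},
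\]
where $c_S>0$ depends only on $S$. Since $4r\ge4S/3-20/3$, the theorem follows.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Fixed dynamics alone make a POMDP learnable with a number of episodes polynomial in the horizon, and each hidden state costs a factor $H^{4/3}$ in the worst case. No observability constant or mixing time enters the bound.

The result is sharp only in the exponent of $H$, and there only up to an additive constant which we have not optimized. The degree of the polynomial in $O$ and $1/\eps$ depends on $S$ and $A$, and we expect that it can be reduced. The algorithm searches over all models and is not computationally efficient. Our lock needs six actions and about $S\log H$ observations, so the lower bound does not cover smaller alphabets.

\end{document}
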